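# A hidden energy for the double Fourier sphere method: stability and convergence without pole conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double Fourier sphere method solves differential equations on the sphere using only FFTs, in a space of trigonometric polynomials that are in general singular at the poles. We show that the shifted-grid method of degree $N$, with its Nyquist modes discarded, has a hidden energy in which the three discrete rotation generators are exactly skew-adjoint. For symmetric hyperbolic systems that are spatially constant combinations of these generators, such as solid-body advection over the poles, it follows that the undamped method is stable up to a factor $N^2$ and spectrally convergent. With zeroth-order terms added, it converges geometrically to analytic solutions. For smooth solutions of general quasilinear symmetric hyperbolic systems, including the shallow water equations, we prove convergence when a hyperviscosity of order $2s$ and size $N^{1-2s}\log^3N$ is included. If this term is treated implicitly, leapfrog steps of length $\mathcal O(1/N)$ suffice, each costing $\mathcal O(N^2\log N)$ operations. No pole conditions are imposed. Two examples of exponential instability mark the limits of the theory.

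**Key words.** double Fourier sphere method, pole problem, pseudospectral methods, stability, shallow water equations

**AMS subject classifications.** 65M70, 65M12, 33C55

## 1. Introduction

Hyperbolic equations on the sphere lie at the core of weather and climate models. One of the simplest spectral discretizations for them is the double Fourier sphere (DFS) method of Merilees [11]. A function is continued across the poles until it is periodic in both longitude and latitude, and all derivatives are then taken with the fast Fourier transform (FFT). The method also underlies the spherefun system of Townsend, Wilber, and Wright [19], who count stable differentiation at the poles among their main aims.

The method has an evident weakness. The doubled-up trigonometric polynomials of degree $N$ form a space of dimension about $2N^2$, and the smooth functions on the sphere occupy a subspace of dimension only $(N+1)^2$. All the other functions are singular at the poles, exactly where the differential operators divide by $\sin\theta$. Whether these spurious components stay under control has been judged by experiment. We know of no stability proof even for solid-body advection over the poles.

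In this paper, we show that the spurious components carry an energy of their own. We study the method on the shifted grid, with the Nyquist modes discarded and with vector fields in Cartesian components, and we obtain four results.

1. The discrete rotation generators are exactly skew-adjoint in an explicit weighted sum of squares of the spherical harmonic coefficients above degree $N$ (Theorem 3.3).
2. For symmetric systems that are spatially constant combinations of the generators, the undamped method amplifies by at most $\mathcal O(N^2(1+t))$ and is spectrally convergent (Theorem 4.2). With smooth zeroth-order terms, linear or not, it converges geometrically to analytic solutions (Theorem 4.4).
3. With a hyperviscosity of size $N^{1-2s}\log^3N$, the method converges to every smooth solution of a quasilinear symmetric hyperbolic system (Theorem 5.3). This remains true for leapfrog steps of length $\mathcal O(1/N)$ with implicit viscosity, although the grid spacing near the poles is $\mathcal O(1/N^2)$ (Theorem 5.4).
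4. Some damping is needed for general variable coefficients. Moreover, if the coefficient-space division by $\sin\theta$ of [19] replaces the shifted grid, even solid-body advection is exponentially unstable (Section 6).

The closest earlier work falls into four groups:

- **Pole conditions and filters:** Orszag [14] and Boyd [2] examined whether constraints are needed at the poles, and Fornberg and Merrill [5] tested the method on solid-body advection. Shallow water models have been stabilized by projection onto spherical harmonics [15], by high-order harmonic filters [3], and by building partial regularity into the basis [4, 20].
- **Approximation theory:** Mildenberger and Quellmalz [12] proved convergence rates for the DFS series of a given function.
- **The discrete Laplacian:** Montanelli and Nakatsukasa [13] proved that a coefficient-space DFS Laplacian has real nonpositive eigenvalues. Luo and Zhao [10] studied energy stability for two phase-field gradient flows.
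- **Fourier methods on periodic domains:** Aliasing instabilities and their cures were analyzed in [7, 9]. The scaling $N^{1-2s}$ is that of Tadmor's super viscosity [17]; see [6] for spectral viscosity with spherical harmonics. We pass from linear stability to nonlinear convergence by the argument of Strang [16].

We begin in Section 2 by identifying what the DFS method does at a pole. Section 3 constructs the energy. Section 4 applies it without damping, and Section 5 treats general systems. Section 6 gives the two instabilities.

### 1.1. Notation

Points of the sphere are $\mathbf x=(\cos\lambda\sin\theta,\sin\lambda\sin\theta,\cos\theta)$. The rotation generators are $(J_1,J_2,J_3)=\mathbf x\times\nabla$, so that $J_3=\partial_\lambda$. With $J_\pm=J_2\mp iJ_1$,
$$
J_\pm(fe^{ik\lambda})=(f'\mp k\cot\theta\, f)\,e^{i(k\pm1)\lambda},\qquad \Delta=\sum_iJ_i^2=\tfrac12(J_+J_-+J_-J_+)+J_3^2. \tag{1.1}
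$$
We use the inner product $\langle u,v\rangle=\frac1{2\pi}\iint u\bar v\sin\theta\,d\theta\, d\lambda$, its norm $\|\cdot\|$, and the Sobolev norms $\|u\|_r^2=\langle(1-\Delta)^ru,u\rangle$.

The orthonormal spherical harmonics are $Y_l^k=p_l^{|k|}(\theta)e^{ik\lambda}$, where $p_l^k$ is a positive multiple of $\sin^k\theta\,P_l^{(k)}(\cos\theta)$. Each $J_i$ is skew-Hermitian on the harmonics of each degree. With $c_k=\sqrt{(l-k)(l+k+1)}$ and $p_l^{l+1}=0$, we have for $1\le k\le l$
$$
2(p_l^k)'=c_{k-1}p_l^{k-1}-c_kp_l^{k+1},\qquad 2k\cot\theta\,p_l^k=c_{k-1}p_l^{k-1}+c_kp_l^{k+1}. \tag{1.2}
$$

Let $\mathcal H_N$ be the span of the harmonics of degree at most $N$. Let $\Pi$ and $S$ be the orthogonal projections onto $\mathcal H_N$ and $\mathcal H_{2N}$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $N$, of the wavenumbers, and of the time step. We write $a\approx b$ if $a\lesssim b\lesssim a$.

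We use the following standard facts [1, 18]. Functions in $\mathcal H_{2N}$ satisfy $\|p\|_\infty\lesssim N\|p\|$. A $C^r$ function is within $\mathcal O(N^{-r})$ of $\mathcal H_N$ in the maximum norm. The harmonic expansion of a smooth function converges faster than any power of $N$, and that of an analytic function converges geometrically, in both cases with all derivatives. Linear symmetric hyperbolic systems with smooth coefficients and data have unique smooth solutions.

## 2. The double Fourier sphere method at the poles

### 2.1. The discretization

Fix $N\ge3$ and put $n=N+1$ and $L=\log N$. As in [19], a function on the sphere is identified with a bi-periodic function satisfying $g(\lambda+\pi,-\theta)=g(\lambda,\theta)$. The grid is
$$
\theta_a=(a+\tfrac12)\pi/n,\qquad \lambda_b=b\pi/n,\qquad 0\le a,b<2n .
$$
To form $\mathcal Pg$, take the discrete Fourier transform of the grid values of $g$ and keep the terms $e^{ij\theta+ik\lambda}$ with $|j|,|k|\le N$. This is trigonometric interpolation followed by removal of the Nyquist modes. We write $\mathcal P_\theta$ for the same operation in $\theta$ alone.

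Let $V$ be the range of $\mathcal P$, and let $W$ be the larger space in which the degree in $\lambda$ is unrestricted. Then $\mathcal H_N\subset V\subset W$. The DFS method for $U_t=F(U)$ is
$$
u'=\mathcal PF(u),\qquad u(0)=\mathcal PU(0),\qquad u(t)\in V. \tag{2.1}
$$
The derivatives in $F(u)$ are evaluated on the grid by the FFT. For systems, all definitions apply to each component.

If $u\in W$, then $u$ is bounded and $J_iu$ is integrable. Integration by parts against a smooth function therefore produces no term at the poles, and $J_i$ commutes with $\Pi$ and $S$ on $W$.

### 2.2. The correction at the poles

**Definition.** Let $M\in\{N,N+1\}$. A *mode of type* $(k,M)$ is a function $f(\theta)e^{ik\lambda}$, where $f$ is a cosine polynomial for even $k$ and a sine polynomial for odd $k$, with frequencies among $M-1,M-3,\dots$.

Every element of $W$ is uniquely a sum of modes of different types. A mode of type $(k,M)$ has antipodal parity $(-1)^{M-1}$, so its harmonic expansion contains only degrees $l\equiv M-1\pmod 2$. For given $M$, set $\kappa=n-M\in\{0,1\}$ and
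$$
\varphi_k=\frac{\psi_k(\theta)}{\sin\theta}\,e^{ik\lambda},\qquad \psi_k(\theta)=\begin{cases}\cos M\theta,&k\text{ odd},\\ \sin M\theta,&k\text{ even}.\end{cases}
$$
For even $k$, $\varphi_k$ is a mode of type $(k,M)$. For odd $k$, it is unbounded. Since $\cos n\theta_a=0$, on the grid we have
$$
\frac{\cos M\theta}{\sin\theta}=\kappa\sin n\theta,\qquad \cot\theta\,\frac{\cos M\theta}{\sin\theta}=\kappa\,\frac{\sin M\theta}{\sin\theta}. \tag{2.2}
$$

Put $\mathcal J_i=\mathcal P_\theta J_i$, and define $\mathcal J_\pm$ likewise. On $V$, the operator $\mathcal PJ_i$ is $\mathcal J_i$ followed by removal of the wavenumbers $k=\pm n$.

**Lemma 2.1.** *If $u=fe^{ik\lambda}$ is a mode of type $(k,M)$, then $\mathcal J_3u=J_3u$ and*
$$
\mathcal J_\pm u=J_\pm u\pm kf(0)\,\varphi_{k\pm1}. \tag{2.3}
$$
*This is a mode of type $(k\pm1,M)$. For odd $k$, the correction vanishes.*

*Proof.* For odd $k$, we have $f(0)=0$, and $f'\mp k\cot\theta\,f$ is a cosine polynomial with frequencies $M-1,M-3,\dots$.

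For even $k$, the cosine polynomial $\cos\theta\,f-f(0)\cos M\theta$ has frequencies $M,M-2,\dots$. It vanishes at $0$, and hence also at $\pi$. Its quotient by $\sin\theta$ is therefore a sine polynomial with frequencies $M-1,M-3,\dots$, which $\mathcal P_\theta$ reproduces. By (2.2), $\mathcal P_\theta$ annihilates $\cos M\theta/\sin\theta$. Now use (1.1). ∎

### 2.3. Norms on the doubled-up space

To pass between harmonic coefficients and grid values, we use the weights $\rho_k=|\sin\theta|+(1+|k|)/N$ and define
$$
\|u\|_*^2=\sum_k\int_0^\pi|u_k|^2\rho_k\,d\theta,\qquad |g|_h^2=\frac\pi n\sum_{a=0}^{n-1}\sum_{-n<k\le n}|g_k(\theta_a)|^2\rho_k(\theta_a).
$$
Here $u_k$ and $g_k$ are the continuous and discrete Fourier coefficients in $\lambda$. Clearly $\|u\|\le\|u\|_*$, and Parseval's identity gives $\|\mathcal Pg\|_*\lesssim\|g\|_\infty$.

**Lemma 2.2.**

(i) *If $u=f(\theta)e^{ik\lambda}\in H^{1/2}$, then $|k|\int_0^\pi|f|^2d\theta\le\|u\|_{1/2}^2$.*

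(ii) *On $W$ we have $\|u\|_*^2\approx\|u\|^2+N^{-1}\|u\|_{1/2}^2$. In particular, $W\subset H^{1/2}$.*

(iii) *On $V$ we have $\|u\|_*\lesssim N^{1/2}\|u\|$ and $\|u\|_\infty\lesssim N^{3/2}\|u\|$.*

*Proof.* It suffices to consider one wavenumber, $u=fe^{ik\lambda}$. By the spectral theorem,
$$
\|u\|_{1/2}^2=\frac2\pi\int_0^\infty K(t)\,\frac{dt}{t^2},\qquad K(t)=\inf_{v\in H^1}\left(\|u-v\|^2+t^2\|v\|_1^2\right).
$$
Keeping only the $\lambda$-derivative in $\|v\|_1$ and minimizing pointwise gives
$$
K(t)\ge\int_0^\pi|f|^2\frac{t^2k^2}{\sin^2\theta+t^2k^2}\sin\theta\,d\theta .
$$
Integration in $t$ proves (i).

Now let $u\in W$. Either $f$ or $fe^{i\lambda}$ lies in $\mathcal H_N$, so $\|f'\|\lesssim N\|u\|$ and $\max|f|\lesssim N\|u\|$. Splitting $[0,\pi]$ where $\sin\theta=1/N$ gives $\int_0^\pi|f|^2d\theta\lesssim N\|u\|^2$. This proves (iii) and, together with (i), the upper bound for $\|u\|_*$ in (ii).

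For the reverse bound we may assume $k\ne0$, since otherwise $u\in\mathcal H_N$. Take $v=0$ for $t\ge1/N$. For $t<1/N$, take $v=\min(1,\sin\theta/(t|k|))\,u$, which gives
$$
K(t)\lesssim\int_0^\pi|f|^2\min\Big(1,\frac{t^2k^2}{\sin^2\theta}\Big)\sin\theta\,d\theta+t^2N^2\|u\|^2 .
$$
Integration in $t$ yields $\|u\|_{1/2}^2\lesssim|k|\int_0^\pi|f|^2d\theta+N\|u\|^2$. ∎

**Lemma 2.3.** *Let $g$ be a grid function, let $b$ be smooth on the sphere, and let $u\in W$ have degree at most $n$ in $\lambda$. Then*
$$
\|\mathcal Pg\|_*\lesssim L|g|_h,\qquad |u|_h\lesssim L\|u\|_*,\qquad |bg|_h\lesssim\|b\|_{C^2}|g|_h .
$$

*Proof.* Fix $k$ and write $\rho=\rho_k$. The map $\mathcal P_\theta$ is a contraction from the unweighted grid norm to $L^2$ of the circle. Its kernel is a Dirichlet kernel, bounded by $C/\operatorname{dist}(\theta,\theta_a)$. Since $\rho$ is 1-Lipschitz, the kernel of $\rho^{1/2}\mathcal P_\theta\rho^{-1/2}-\mathcal P_\theta$ is bounded by $C(\rho(\theta)\rho(\theta_a))^{-1/2}$. Its Hilbert–Schmidt norm is therefore $\mathcal O(L)$, which proves the first bound.

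The adjoint of $\mathcal P_\theta$ samples polynomials of degree $N$ on the grid, so the same argument proves the second bound.

On the grid, multiplication by $e^{iq\lambda}$ shifts $k$ by $q$ modulo $2n$, which increases $\rho_k$ by at most a factor $1+|q|$. The $q$th Fourier coefficient of $b$ in $\lambda$ is $\mathcal O(\|b\|_{C^2}(1+|q|)^{-2})$. Summing over $q$ proves the third bound. ∎

## 3. The hidden energy

By (2.3), the discrete and exact generators differ only by multiples of $\varphi_k$ with $k$ odd. We therefore look for a rotation-invariant form in which all these functions are orthogonal to $W$. Such a form has only one free weight per degree, and these weights must serve every $k$ at once.

### 3.1. An identity for Legendre functions

**Definition.** Let $\gamma_p=(3/2)_p/p!$. Set $w_l=0$ for $l\le N$. For $l>N$, choose $M\in\{N,N+1\}$ with $l-M$ odd and set
$$
w_l=\frac\pi2\,\gamma_{(l-M-1)/2}\,\gamma_{(l+M-1)/2}.
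$$
The *hidden energy* is $E(u)=E(u,u)$, where
$$
E(u,v)=\sum_{l>N}w_l\sum_{|k|\le l}\langle u,Y_l^k\rangle\overline{\langle v,Y_l^k\rangle}.
$$

The ratio $\gamma_p^2/(p+1)$ increases from $1$ to $4/\pi$, so $w_l\approx\sqrt{(l+1)^2-M^2}$ for $l>N$. Hence $E$ is finite on $W$ and vanishes there exactly on $\mathcal H_N$.

Write $[u]=(E(u)/N)^{1/2}$. We have $w_l\lesssim l$ for all $l$, $l\lesssim N^{1/2}w_l$ for $l>N$, and $l\lesssim w_l$ for $l>2N$. By Lemma 2.2(ii), it follows that on $W$
$$
[u]\lesssim\|u\|_*,\qquad \|u\|_*\lesssim\|\Pi u\|+N^{1/4}[u],\qquad \|u\|_*\lesssim\|Su\|+[u]. \tag{3.1}
$$

**Lemma 3.1.** *For $M\in\{N,N+1\}$ and $0\le k\le l$,*
$$
w_l\int_0^\pi\psi_k\,p_l^k\,d\theta=k\int_0^\pi\frac{\psi_k\,p_l^k}{\sin\theta}\,d\theta. \tag{3.2}
$$

*Proof.* Fix $l$, and put $q^k=kp_l^k/\sin\theta$, $\alpha_k=\int_0^\pi\psi_kp_l^k\,d\theta$, and $\beta_k=\int_0^\pi\psi_kq^k\,d\theta$. Combining the two relations in (1.2) gives
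$$
2(q^k)'=c_{k-1}q^{k-1}-c_kq^{k+1}.
$$
Thus $q^k$ obeys the same differential recurrence as $p_l^k$.

Multiply these two recurrences by $\psi_{k-1}=\psi_{k+1}$ and integrate by parts. There are no boundary terms: for odd $k$ the multiplier $\sin M\theta$ vanishes at the poles, and for even $k\ge2$ both $p_l^k$ and $q^k$ do. Hence
$$
c_{k-1}\alpha_{k-1}-c_k\alpha_{k+1}=2M(-1)^k\alpha_k,\qquad1\le k\le l, \tag{3.3}
$$
and the $\beta_k$ satisfy the same recurrence. There are three cases.

*Case 1: $l-M$ is even.* Both integrands in (3.2) are odd about the equator.

*Case 2: $l-M$ is odd and $l<M$.* Here $w_l=0$. Also $\beta_k=0$, because $q^k$ is a trigonometric polynomial of degree less than $M$ with the same parity as $\psi_k$.

*Case 3: $l-M$ is odd and $l>M$.* By (3.3), it suffices to check $k=0$ and $k=1$. The function $\sin M\theta/\sin\theta$ is a polynomial of degree $M-1<l$ in $\cos\theta$, so $\alpha_0=0=\beta_0$.

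Up to a common factor, $p_l^1=-\frac{d}{d\theta}P_l(\cos\theta)$ and
$$
q^1=P_l'(\cos\theta)=\sum_{i+j=l-1}\gamma_i\gamma_j\,e^{\sqrt{-1}\,(i-j)\theta},
$$
which is the classical expansion of the Gegenbauer polynomial $C_{l-1}^{(3/2)}$. With this normalization, integration by parts and $\alpha_0=0$ give $\alpha_1=2$. The expansion gives $\beta_1=\pi\gamma_{(l-M-1)/2}\gamma_{(l+M-1)/2}=2w_l$. ∎

**Lemma 3.2.** *Let $u=f(\theta)e^{ik\lambda}$ be either a smooth function on the sphere or a mode of type $(k,M)$. Then*
$$
E(u,\varphi_k)=|k|\int_0^\pi\frac{f\,\psi_k}{\sin\theta}\,d\theta. \tag{3.4}
$$
*For a mode, this equals $\pi|k|f(0)$. In particular, it vanishes for odd $k$.*

*Proof.* By Lemma 3.1, (3.4) holds for the partial sums of the harmonic expansion of $u$. We pass to the limit, and may assume $k\neq0$.

For even $k$, the function $\psi_k/\sin\theta$ is bounded, and the partial sums converge in $L^2(d\theta)$ by Lemma 2.2(i) and (ii).

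For odd $k$, we have $u\in H^{3/2}$. For a mode, this holds because each $J_iu$ lies in $W\subset H^{1/2}$. The partial sums therefore converge in the Hölder space $C^{0,1/2}$. They vanish at the poles, so the integrals converge.

Now let $u$ be a mode. For odd $k$, $f/\sin\theta$ is a cosine polynomial of degree less than $M$, so the integral is zero. For even $k$, we have $\sin M\theta/\sin\theta=\sum e^{ij\theta}$ over $j=M-1,M-3,\dots,1-M$, so the integral is $\pi f(0)$. ∎

### 3.2. The discrete generators and the discrete Laplacian

Let $T=-\mathcal P\Delta$ on $V$. The operators $\mathcal PJ_i$ and $T$ agree with $J_i$ and $-\Delta$ on $\mathcal H_N$. They therefore act on the space of spurious components $V/\mathcal H_N$, on which $E$ is an inner product.

**Theorem 3.3.** *On $V/\mathcal H_N$ with the inner product $E$, the operators $\mathcal PJ_1,\mathcal PJ_2,\mathcal PJ_3$ are skew-adjoint and $T$ is self-adjoint. Moreover, for $u\in V$,*
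$$
E(Tu,u)\ge\sum_iE(\mathcal J_iu)\ge\tfrac12N^2E(u). \tag{3.5}
$$

*Proof.* Let $u,v\in W$. By Lemmas 2.1 and 3.2, the corrections $(\mathcal J_i-J_i)u$ and $(\mathcal J_i-J_i)v$ are $E$-orthogonal to $W$. Since $J_i$ is skew-Hermitian in each degree,
$$
E(\mathcal J_iu,v)=E(J_iu,v)=-E(u,J_iv)=-E(u,\mathcal J_iv).
$$
Removal of the wavenumbers $\pm n$ is an $E$-orthogonal projection. This proves the first claim.

For the rest, let $u=fe^{ik\lambda}\in V$ be a mode of type $(k,M)$. If $k$ is odd, then $J_iu=\mathcal J_iu$, so $Tu=-\sum\mathcal J_i^2u$. If $k$ is even, then (1.1) and (2.3) give, away from the poles,
$$
\sum_i\mathcal J_i^2u=\Delta u+\tfrac12kf(0)\,(J_-\varphi_{k+1}-J_+\varphi_{k-1})=\Delta u+k^2f(0)\cot\theta\,\frac{\cos M\theta}{\sin\theta}\,e^{ik\lambda}. \tag{3.6}
$$
Apply $\mathcal P_\theta$ and use (2.2). For both parities of $k$, we obtain
$$
Tu=-\sum_i\mathcal J_i^2u+\kappa k^2f(0)\,\varphi_k. \tag{3.7}
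$$
Thus $T$ preserves types, and by Lemma 3.2,
$$
E(Tu,u)=\sum_iE(\mathcal J_iu)+\kappa\pi|k|^3|f(0)|^2 .
$$
This is real, so $T$ is self-adjoint, and the first inequality in (3.5) follows.

For odd $k$, we have $\sum E(\mathcal J_iu)=\sum E(J_iu)\ge n(n+1)E(u)$. For even $k$, we may assume by conjugation that $0\le k\le N$. Let $Q_k$ be the space of modes of type $(k,M)$ modulo $\mathcal H_N$. Counting frequencies and harmonics gives $\dim Q_k=\dim Q_{k+1}=k/2$.

On $Q_{k+1}$ we have $\mathcal J_-=J_-$, so
$$
E(\mathcal J_-v)\ge\big(n(n+1)-k(k+1)\big)E(v).
$$
The dimensions are equal, so the adjoint map $-\mathcal J_+:Q_k\to Q_{k+1}$ obeys the same lower bound. Therefore
$$
\sum_iE(\mathcal J_iu)\ge\tfrac12E(\mathcal J_+u)+k^2E(u)\ge\tfrac12n(n+1)E(u). \qquad\blacksquare
$$

## 4. Stability without damping

The energy $E$ controls the spurious components. These can still feed the harmonics of degree at most $N$, and we now bound the rate at which they do so.

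**Lemma 4.1.** *For $u\in V$, we have $\|\Pi(\mathcal J_i-J_i)u\|\lesssim N^{5/4}L^{1/2}[u]$.*

*Proof.* By orthogonality, it suffices to treat $\mathcal J_\pm$ on one mode with $k$ even and nonzero. Lemma 3.2 gives $E(\varphi_k)=\pi|k|M$. The Cauchy–Schwarz inequality then gives
$$
|kf(0)|^2\le|k|M\,E(u)/\pi .
$$

Define $\eta>0$ by $\cosh\eta=M/(M-\frac12)$, so that $\eta\gtrsim N^{-1/2}$. For $l<M$ we have $c_j\le M-\frac12$, so (3.3) implies
$$
2\cosh\eta\,|\alpha_j|\le|\alpha_{j-1}|+|\alpha_{j+1}| .
$$
Since $\alpha_{l+1}=0$, downward induction gives $|\alpha_j|\le e^{-\eta}|\alpha_{j-1}|$. Summing over $l$,
$$
\|\Pi\varphi_{k\pm1}\|^2\le e^{-2|k\pm1|\eta}\|\varphi_0\|^2\lesssim e^{-|k|\eta}L .
$$
Finally, $|k|e^{-|k|\eta}\lesssim N^{1/2}$. By (2.3), the squared norm in question is $\lesssim N^{3/2}L\,E(u)$. ∎

### 4.1. Systems generated by rotations

Consider
$$
U_t=\sum_{i=1}^3A_i(t)J_iU, \tag{4.1}
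$$
where the $A_i$ are bounded continuous Hermitian matrices, independent of position. The scalar case is solid-body advection about any axis, including flow directly over the poles. Linear gravity waves give another example: $h_t=-J\cdot\mathbf w$ and $\mathbf w_t=-Jh$, where $\mathbf w$ is the cross product of $\mathbf x$ with the velocity.

**Theorem 4.2.** *Every solution of the DFS method for (4.1) satisfies, for all $t\ge0$,*
$$
E(u(t))=E(u(0)),\qquad \|u(t)\|\lesssim N^2(1+t)\,\|u(0)\| .
$$
*If the $A_i$ are constant, all eigenvalues of the discrete operator are purely imaginary. If $U(0)\in C^r$ and $u(0)=\mathcal PU(0)$, then $\|u(t)-U(t)\|\lesssim(1+t)N^{2-r}$.*

*Proof.* The operator $\sum A_i\mathcal PJ_i$ is skew-adjoint on $\mathcal H_N$ in $L^2$, and on $V/\mathcal H_N$ in $E$. This gives the conservation law and the statement about eigenvalues. Next,
$$
(\Pi u)'=\sum_iA_iJ_i\,\Pi u+\sum_iA_i\,\Pi(\mathcal J_i-J_i)u . \tag{4.2}
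$$
By Lemma 4.1,
$$
\|\Pi u(t)\|\le\|u(0)\|+CtN^{5/4}L^{1/2}[u(0)].
$$
By (3.1) and Lemma 2.2(iii), we have $[u(0)]\lesssim N^{1/2}\|u(0)\|$ and $\|u\|\lesssim\|\Pi u\|+N^{1/4}[u]$. The growth bound follows.

For convergence, choose $p\in\mathcal H_N$ with $\|U(0)-p\|_\infty\lesssim N^{-r}$. The exact and discrete evolutions of $p$ coincide. Apply the growth bound to $\mathcal P(U(0)-p)$, and conservation of the $L^2$ norm under (4.1) to $U(0)-p$. ∎

### 4.2. Zeroth-order and nonlinear terms

From now on, $U$ is a real smooth solution on $0\le t\le t_0$ of
$$
U_t=F(U)=\sum_iA_i(\mathbf x,t,U)J_iU+b(\mathbf x,t,U). \tag{4.3}
$$
The $A_i$ are symmetric, and $A_i$ and $b$ are smooth near the graph of $U$. Constants may depend on the system, on $U$, on $t_0$, and on the integer $s\ge1$ below. We consider the scheme
$$
u'=\mathcal PF(u)-\varepsilon T^su,\qquad u(0)=\mathcal PU(0),\qquad\varepsilon\ge0. \tag{4.4}
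$$
The following form of Strang's argument [16] reduces convergence to a linear estimate.

**Lemma 4.3.** *Let $\tilde u(t)\in\mathcal H_N$ be real and tend to $U$ in $C^1$ of the sphere as $N\to\infty$, uniformly in $t$. Suppose that $\tilde u$ satisfies both equations in (4.4) with errors of norm at most $\delta$. Suppose also that, for some $\Gamma\ge1$, all solutions of*
$$
\xi'=\mathcal PF'(\tilde u)\xi-\varepsilon T^s\xi+g \tag{4.5}
$$
*obey $\|\xi(t)\|\le\Gamma\big(\|\xi(0)\|+\sup_{[0,t]}\|g\|\big)$ for $t\le t_0$. If $N^5\Gamma^2\delta\to0$, then for large $N$ the solution $u$ exists on $[0,t_0]$ and $\|u-\tilde u\|_\infty\lesssim N^{3/2}\Gamma\delta$.*

*Proof.* Put $\xi=u-\tilde u$. On the grid, $1/|\sin\theta|\lesssim N$. Lemma 2.2(iii) and Bernstein's inequality therefore give $|\xi|\lesssim N^{3/2}\|\xi\|$ and $|J_i\xi|\lesssim N^{7/2}\|\xi\|$ there. As long as $\|\xi\|\le N^{-4}$, Taylor's theorem shows that (4.5) holds with $\|g\|\le\delta+CN^5\|\xi\|^2$. Hence
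$$
\sup\|\xi\|\le\Gamma\big(2\delta+CN^5\sup\|\xi\|^2\big).
$$
By continuity in $t$, we have $\|\xi\|\le3\Gamma\delta$ for large $N$. ∎

**Theorem 4.4.** *Suppose that the $A_i$ in (4.3) depend only on $t$, and that $U$ is real analytic in $(\mathbf x,t)$ on the sphere times $[0,t_0]$. Then, for some $c>0$ and all large $N$, the undamped method (2.1) satisfies $\|u(t)-U(t)\|_\infty\lesssim e^{-cN}$ on $[0,t_0]$.*

*Proof.* Take $\tilde u=\Pi U$, so that $\delta\lesssim e^{-c'N}$ for some $c'>0$. The linearization is $\sum A_iJ_i+B$ with $B$ bounded in $C^2$. By Lemma 2.3 and (3.1),
$$
\|\mathcal P(B\xi)\|_*\lesssim L^2\big(\|\Pi\xi\|+N^{1/4}[\xi]\big).
$$
Put $y=\|\Pi\xi\|+N^{5/8}[\xi]$. Theorem 3.3, (4.2), and Lemma 4.1 give
$$
\frac d{dt}[\xi]\lesssim L^2y+\|g\|_*,\qquad \frac d{dt}\|\Pi\xi\|\lesssim N^{5/4}L^{1/2}[\xi]+L^2y+\|g\| .
$$
Thus $y'\lesssim N^{5/8}L^2y+N^2\|g\|$. Lemma 4.3 now applies with $\Gamma=C\exp(N^{2/3})$. ∎

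This theorem covers, for example, gravity waves with the Coriolis force and semilinear wave equations.

## 5. General symmetric hyperbolic systems

The $J_i$ span the tangent plane at each point, and the surface gradient is $\nabla=-\mathbf x\times J$. Hence every quasilinear symmetric hyperbolic system for an $\mathbb R^d$-valued function on the sphere has the form (4.3).

For example, let $\Phi>0$ be the geopotential, $c=2\Phi^{1/2}$, and $\mathbf v\in\mathbb R^3$ the velocity. The shallow water equations become the symmetric system
$$
c_t+\mathbf v\cdot\nabla c+\tfrac c2\nabla\cdot\mathbf v=0,\qquad \mathbf v_t+(\mathbf v\cdot\nabla)\mathbf v+\tfrac c2\nabla c+|\mathbf v|^2\mathbf x+2\Omega\cos\theta\;\mathbf x\times\mathbf v=0 .
$$

Our plan is to compare the degrees up to $2N$ with the exact equation, and to control the remaining error through $E$.

### 5.1. The discretization error in terms of the hidden energy

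Define $[u]_r=(E(T^ru,u)/N)^{1/2}$. By Theorem 3.3,
$$
[\mathcal J_iu]\le[u]_1,\qquad [Tu]=[u]_2,\qquad [u]_r\lesssim N^{-1}[u]_{r+1}. \tag{5.1}
$$

**Lemma 5.1.** *For $u\in V$, we have $\sum|kf(0)|^2\lesssim[u]_1^2$, where the sum runs over the modes of $u$. Moreover,*
$$
\|S(\mathcal J_i-J_i)u\|\lesssim L^{1/2}[u]_1,\qquad\|ST^su-(-\Delta)^sSu\|\lesssim L^{1/2}[u]_{2s}. \tag{5.2}
$$

*Proof.* We first bound the coefficient of a pole correction. Let $j$ be odd with $|j|\le n$. Fix a smooth nonzero $\chi\ge0$ supported in $[\frac12,1]$, and put
$$
h=\cos(M\theta)\,\chi(M\theta/|j|)\,e^{ij\lambda}.
$$
By (3.4),
$$
E(h,\varphi_j)\ge|j|\int\cos^2(jx)\,\chi(x)\,\frac{dx}x\gtrsim|j| .
$$
The support of $h$ has area $\lesssim(j/M)^2$, and on it $\sin\theta\approx|j|/M$. Each application of a $J_i$ therefore costs a factor $\mathcal O(M)$. By interpolation, $\|h\|_r\lesssim|j|M^{r-1}$ for each fixed $r\ge0$.

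Suppose that $u,g\in W$ satisfy $g=Ru+a\varphi_j$, where $R=J_\pm$ has order $r=1$ or $R=\Delta$ has order $r=2$. Pair this identity with $h$ in $E$, and move $R$ onto $h$. Since $w_l\lesssim l$,
$$
|a||j|\lesssim E(g)^{1/2}\|h\|_{1/2}+E(u)^{1/2}\|h\|_{r+1/2},\qquad\text{so}\qquad|a|\lesssim[g]+N^r[u]. \tag{5.3}
$$

By orthogonality, we may now take $u$ to be one mode. Applying (5.3) to (2.3) and using (5.1) gives $|kf(0)|\lesssim[u]_1$.

Next, $\|S\varphi_j\|\lesssim L^{1/2}$ for all $j$. Indeed, the part of $\varphi_j$ where $\sin\theta\ge1/N$ has norm $\mathcal O(L^{1/2})$. The rest has $L^1$ norm $\mathcal O(1/N)$, and $S$ maps $L^1$ to $L^2$ with norm $\mathcal O(N)$. This proves the first bound in (5.2).

Consider the second bound with $s=1$. For odd $k$, (2.3) and (3.7) give $-Tu=\Delta u+a\varphi_k$, and (5.3) gives $|a|\lesssim[u]_2$. For even $k$, we have $\mathcal J_i^2u=J_i\mathcal J_iu$, so
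$$
STu+\Delta Su=-\sum_iJ_iS(\mathcal J_i-J_i)u+\kappa k^2f(0)S\varphi_k .
$$
This has norm $\lesssim NL^{1/2}[u]_1\lesssim L^{1/2}[u]_2$. General $s$ follows from (5.1) and the identity
$$
ST^s-(-\Delta)^sS=\sum_{q=0}^{s-1}(-\Delta)^q(ST+\Delta S)\,T^{s-1-q}. \qquad\blacksquare
$$

Put $G=1+(-\Delta)^s$ and $\|v\|_G^2=\langle Gv,v\rangle$. The hyperviscosity will dissipate the quantity
$$
D(u)=\|GSu\|^2+L\,[u]_{2s}^2 .
$$

**Lemma 5.2.** *Let $X=\sum A_i(\mathbf x)J_i+B(\mathbf x)$ have smooth coefficients. For $u\in V$,*
$$
[\mathcal PXu]+\|S\mathcal PXu-SXSu\|\lesssim L^2N^{1-2s}D(u)^{1/2}.
$$
*The constant depends on finitely many derivatives of the coefficients.*

*Proof.* Write $u=u^\flat+u^\sharp$, where $u^\flat$ is the part of harmonic degree at most $N/2$.

Approximate the coefficients of $X$ by harmonics of degree at most $N/2$. This gives $Xu^\flat=p+r$ with $p\in\mathcal H_N$ and $\|r\|_\infty\lesssim N^{-2s}\|Su\|$. Since $\mathcal Pp=p$ and $[p]=0$, the contribution of $u^\flat$ satisfies the bound.

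The function $u^\sharp$ has the same seminorms $[\cdot]_r$ and the same numbers $kf(0)$ as $u$. Also $\|Su^\sharp\|\lesssim N^{-2s}\|GSu\|$, so the term $SXSu^\sharp$ satisfies the bound.

By (2.2), $|\varphi_j|\le1$ on the grid for odd $j$. Lemmas 2.1, 2.3, and 5.1, together with (3.1), now give
$$
|J_iu^\sharp|_h\lesssim L\|\mathcal J_iu^\sharp\|_*+[u]_1\lesssim L\big(\|S\mathcal J_iu^\sharp\|+[u]_1\big)\lesssim L\big(N\|Su^\sharp\|+L^{1/2}[u]_1\big).
$$
The same bound holds for $|u^\sharp|_h$. By Lemma 2.3 and (5.1),
$$
\|\mathcal PXu^\sharp\|_*\lesssim L^2N^{1-2s}D(u)^{1/2}.
$$
This controls both $[\mathcal PXu^\sharp]$ and $\|S\mathcal PXu^\sharp\|$. ∎

### 5.2. Convergence with hyperviscosity

**Theorem 5.3.** *Let $U$ be a smooth solution of the symmetric hyperbolic system (4.3) on $[0,t_0]$. Fix an integer $s\ge1$ and set $\varepsilon=N^{1-2s}\log^3N$. For all large $N$, the solution of (4.4) exists on $[0,t_0]$ and satisfies*
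$$
\|u(t)-U(t)\|_\infty\lesssim N^{1-2s}\log^3N .
$$

*Proof.* We first prove linear stability. Let $X=\sum A_iJ_i+B$ have symmetric $A_i$ and coefficients bounded in every $C^r$, and let
$$
\xi'=\mathcal PX\xi-\varepsilon T^s\xi+g .
$$
Pairing with $T^s\xi$ in $E$ gives
$$
\frac d{dt}[\xi]_s^2+\varepsilon[\xi]_{2s}^2\le\varepsilon^{-1}[\mathcal PX\xi+g]^2 . \tag{5.4}
$$

The function $v=S\xi$ satisfies $v'=SXv-\varepsilon(-\Delta)^sv+r$, where
$$
r=(S\mathcal PX\xi-SXv)-\varepsilon\big(ST^s\xi-(-\Delta)^sv\big)+Sg .
$$
By Lemmas 5.1 and 5.2, for some constant $C_0$,
$$
\|r\|^2\le C_0\varepsilon^2L[\xi]_{2s}^2+CL^4N^{2-4s}D(\xi)+3\|g\|^2 . \tag{5.5}
$$
Since $G$ is scalar and $X+X^*$ has order zero, the differential operator $GX+X^*G$ has order at most $2s$. Hence
$$
|\langle GXv,\tilde v\rangle+\langle v,GX\tilde v\rangle|\lesssim\|v\|_G\|\tilde v\|_G \tag{5.6}
$$
for smooth $v$ and $\tilde v$. Pairing the equation for $v$ with $Gv$ gives
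$$
\frac d{dt}\|v\|_G^2+\varepsilon\|Gv\|^2\le C\|v\|_G^2+\varepsilon^{-1}\|r\|^2 . \tag{5.7}
$$

Define
$$
\mathcal E(\xi)=\|S\xi\|_G^2+(C_0+1)L\,[\xi]_s^2 .
$$
Add $(C_0+1)L$ times (5.4) to (5.7). Using (5.5), Lemma 5.2, and $L^5N^{2-4s}/\varepsilon=\varepsilon/L$, we obtain
$$
\frac d{dt}\mathcal E(\xi)+\varepsilon D(\xi)\le C\mathcal E(\xi)+\frac CL\,\varepsilon D(\xi)+\frac{CL}\varepsilon\|g\|_*^2 .
$$
For large $N$, the second term on the right is absorbed by the left side.

By (3.1), $\|\xi\|^2\lesssim\mathcal E(\xi)$. Conversely, $\|T\xi\|\lesssim N^6\|\xi\|$ by the grid bounds used in Lemma 4.3. Thus $\mathcal E(\xi)$ and $D(\xi)$ are at most a fixed power of $N$ times $\|\xi\|^2$. Gronwall's inequality gives the linear estimate of Lemma 4.3 with $\Gamma=CN^p$, where $p$ depends only on $s$.

Next we construct an accurate comparison function. Substitute
$$
U^\varepsilon=U+\varepsilon U_1+\dots+\varepsilon^qU_q
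$$
into $U_t=F(U)-\varepsilon(-\Delta)^sU$. Each $U_j$ is determined by a linear symmetric hyperbolic system $\partial_tU_j=F'(U)U_j+(\text{known terms})$ with zero initial data. The residual is $\mathcal O(\varepsilon^{q+1})$ in every $C^r$.

Put $\tilde u=\Pi U^\varepsilon$. Since $T=-\Delta$ on $\mathcal H_N$, and $\mathcal P-\Pi$ is smaller than any power of $1/N$ on smooth functions, Lemma 4.3 applies with $\delta\lesssim\varepsilon^{q+1}$ once $q$ is large enough. It gives $\|u-\tilde u\|_\infty\lesssim\varepsilon$. Finally, $\|\tilde u-U\|_\infty\lesssim\varepsilon$. ∎

### 5.3. Time steps of order $1/N$

We now discretize in time by the leapfrog rule, with implicit viscosity:
$$
\frac{u^{\nu+1}-u^{\nu-1}}{2\tau}=\mathcal PF(u^\nu)-\varepsilon T^su^{\nu+1},\qquad u^0=\mathcal PU(0),\quad u^1=\mathcal P\big(U(0)+\tau U_t(0)\big). \tag{5.8}
$$
Here $F(u^\nu)$ is evaluated at time $\nu\tau$, and $U_t(0)=F(U(0))$.

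The implicit solve is cheap. It factors into $s$ problems $(T-\zeta)u=g$ with $\zeta\notin[0,\infty)$, and these are uniquely solvable by Theorem 3.3. On a mode, (2.3), (3.6), and (3.7) show that $\sin^2\theta\,(T+\Delta)u$ is a multiple of one fixed polynomial. That polynomial has frequency $M+1$ and possibly $M-1$.

Multiply the equation by $\sin^2\theta$, and use the coefficient of frequency $M+1$ to eliminate the multiple. What remains is a tridiagonal system for each type, much as in the Poisson solver of [19]. One step of (5.8) therefore costs $\mathcal O(N^2\log N)$ operations.

**Theorem 5.4.** *Under the hypotheses of Theorem 5.3, there is a $c_0>0$ such that, for all large $N$ and $0<\tau\le c_0/N$, the scheme (5.8) satisfies*
$$
\max_{\nu\tau\le t_0}\|u^\nu-U(\nu\tau)\|_\infty\lesssim\tau^2+N^{1-2s}\log^3N .
$$

*Proof.* Consider first the linear scheme
$$
\frac{\xi^{\nu+1}-\xi^{\nu-1}}{2\tau}=\mathcal PX_\nu\xi^\nu-\varepsilon T^s\xi^{\nu+1}+g^\nu .
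$$
Here $X_\nu$ is as in the previous proof, and the coefficients of $X_\nu-X_{\nu-1}$ are $\mathcal O(\tau)$ in every $C^r$. Pairing with $T^s\xi^{\nu+1}$ in $E$ gives
$$
\frac{[\xi^{\nu+1}]_s^2-[\xi^{\nu-1}]_s^2}{2\tau}+\varepsilon[\xi^{\nu+1}]_{2s}^2\le\varepsilon^{-1}[\mathcal PX_\nu\xi^\nu+g^\nu]^2 .
$$

For $v^\nu=S\xi^\nu$, write
$$
\frac{v^{\nu+1}-v^{\nu-1}}{2\tau}=SX_\nu v^\nu+f,\qquad f=-\varepsilon(-\Delta)^sv^{\nu+1}+r .
$$
The remainder $r$ obeys (5.5), with $[\xi^{\nu+1}]_{2s}$ in the first term and $D(\xi^\nu)$ in the second. Pair with $G(v^{\nu+1}+v^{\nu-1})$. In the term containing $f$, substitute $v^{\nu+1}+v^{\nu-1}=2v^{\nu+1}-2\tau(SX_\nu v^\nu+f)$ and drop $-2\tau\|f\|_G^2$. This gives
$$
\frac{\|v^{\nu+1}\|_G^2-\|v^{\nu-1}\|_G^2}{2\tau}\le\operatorname{Re}\langle GX_\nu v^\nu,v^{\nu+1}+v^{\nu-1}\rangle+2\operatorname{Re}\langle f,Gv^{\nu+1}\rangle+2\tau\|f\|\,\|GSX_\nu v^\nu\| .
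$$

We estimate the three terms on the right. Put $\omega_\nu=\operatorname{Re}\langle GX_\nu v^\nu,v^{\nu+1}\rangle$. By (5.6) and $\tau N\le1$, the first term is
$$
\omega_\nu-\omega_{\nu-1}+\mathcal O(\|v^\nu\|_G\|v^{\nu-1}\|_G).
$$
The second is at most $-\varepsilon\|Gv^{\nu+1}\|^2+2\varepsilon\|v^{\nu+1}\|_G^2+\varepsilon^{-1}\|r\|^2$. The third is at most
$$
C\tau N\big(\varepsilon\|Gv^{\nu+1}\|+\|r\|\big)\|Gv^\nu\| .
$$

Let $y_\nu=\mathcal E(\xi^\nu)+\mathcal E(\xi^{\nu+1})-2\tau\omega_\nu$. Since $|\omega_\nu|\lesssim N\|v^\nu\|_G\|v^{\nu+1}\|_G$, we have $y_\nu\approx\mathcal E(\xi^\nu)+\mathcal E(\xi^{\nu+1})$ for small $c_0$. Combining the estimates as before,
$$
\frac{y_\nu-y_{\nu-1}}{2\tau}+\varepsilon D(\xi^{\nu+1})\le C(y_\nu+y_{\nu-1})+C\Big(c_0+\frac1L\Big)\varepsilon\big(D(\xi^{\nu+1})+D(\xi^\nu)\big)+\frac{CL}\varepsilon\|g^\nu\|_*^2 .
$$
Sum over $\nu$, take $c_0$ small and $N$ large, and apply the discrete Gronwall inequality. This gives
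$$
\|\xi^\nu\|\le CN^p\Big(\|\xi^0\|+\|\xi^1\|+\max_{\mu<\nu}\|g^\mu\|\Big),
$$
with $p$ depending only on $s$.

For the comparison function we expand even and odd steps separately, following Gragg [8]. Let
$$
U^\pm=U+\sum_{1\le i+j\le q}\tau^i\varepsilon^jU_{ij}^\pm,\qquad \tilde u^\nu=\Pi U^\pm(\nu\tau)\quad\text{for }(-1)^\nu=\pm1 .
$$
Taylor expansion of (5.8), with $\mathcal P$ removed and $T$ replaced by $-\Delta$, gives
$$
\partial_tU_{ij}^\mp=F'(U)U_{ij}^\pm+(\text{terms of lower total order}).
$$
The sum and difference of $U^\pm_{ij}$ thus solve linear symmetric hyperbolic systems. Their initial values are determined recursively by $U^+(0)=U(0)$ and $U^-(\tau)=U(0)+\tau U_t(0)$.

By uniqueness, $U_{10}^\pm=0$ and $U_{0j}^+=U_{0j}^-$. Hence $\tilde u^\nu-U(\nu\tau)=\mathcal O(\tau^2+\varepsilon)$ and $\tilde u^\nu-\tilde u^{\nu-1}=\mathcal O(\tau)$ in every $C^r$. The linear estimate therefore applies to $X_\nu=F'(\tilde u^\nu)$.

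The residual and starting errors of $\tilde u^\nu$ are $\mathcal O((\tau+\varepsilon)^{q+1})$. Take $q$ large and repeat the proof of Lemma 4.3, with induction on $\nu$ in place of continuity in $t$. ∎

## 6. Two instabilities

### 6.1. Variable coefficients without damping

The viscosity in Section 5 cannot simply be omitted. The obstruction is ordinary aliasing [7, 9].

**Proposition 6.1.** *For the smooth symmetric hyperbolic system*
$$
U_t=\sin^2\theta\begin{bmatrix}0&e^{2i\lambda}\\e^{-2i\lambda}&0\end{bmatrix}J_3U,
$$
*the undamped DFS operator has a real eigenvalue of size at least $N/2$, and this eigenvalue is positive.*

*Proof.* On the grid, $e^{\pm i(N+2)\lambda}=e^{\mp iN\lambda}$. Hence $u=(ife^{-iN\lambda},\,fe^{iN\lambda})$ solves the scheme whenever $f'=N\mathcal P_\theta(\sin^2\theta\,f)$, where the prime denotes the time derivative.

The map $f\mapsto\mathcal P_\theta(\sin^2\theta\,f)$ is self-adjoint in the unweighted grid inner product. Its Rayleigh quotient is $\frac12$ at $f=1$, which is admissible for even $N$. It is $\frac34$ at $f=\sin\theta$, which is admissible for odd $N$. ∎

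### 6.2. Division by $\sin\theta$ in coefficient space

Townsend, Wilber, and Wright [19] avoid shifting the grid. They keep the frequencies $-m/2\le j<m/2$, with $m$ even, and divide by $\sin\theta$ by inverting the truncated multiplication matrix $M_{\sin}$. They use this rule to differentiate resolved functions, and not for time stepping. The next result shows that it cannot be carried over to time stepping as it stands.

Let $M_{\cos}$ be the truncated matrix for multiplication by the cosine, and let $D_m$ be the diagonal differentiation matrix.

**Proposition 6.2.** *Let $m\ge6$ be even. Discretize $J_2=\cos\lambda\,\partial_\theta-\cot\theta\sin\lambda\,\partial_\lambda$ on $m\times m$ coefficients by*
$$
D_m\otimes M_{\cos}-M_{\cot}\otimes M_{\sin}D_m,
$$
*where $M_{\cot}$ is either $M_{\sin}^{-1}M_{\cos}$ or $M_{\cos}M_{\sin}^{-1}$. This matrix has a real eigenvalue that is at least $m/4-1$.*

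*Proof.* The matrices $M_{\sin}$ and $M_{\cos}$ exchange the even and odd frequencies. With these classes listed in increasing order, their blocks are $\pm(I-Z)/(2i)$ and $(I+Z)/2$, where $Z$ is a nilpotent shift. Hence $M_{\cot}$ is triangular on each class, with diagonal entries $\pm i$.

The discretization is therefore block triangular, and its diagonal block for $j=0$ is $\pm iM_{\sin}D_m$. This block is tridiagonal with zero diagonal. Its two entries linking $k$ and $k+1$ have product $k(k+1)/4$.

The characteristic polynomial of the block thus factors at $k=0$. The factor for $1\le k\le K=m/2-1$ is that of the real symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{k(k+1)}$. Its largest eigenvalue is at least $\frac12\sqrt{K(K-1)}\ge m/4-1$. ∎

The stability in Theorem 4.2 therefore depends on the particular pole correction $\cos M\theta/\sin\theta$ that the shifted grid selects.

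## Conclusions

The shifted-grid DFS method with its Nyquist modes discarded treats the spurious components by an orthogonal projection, in an inner product that is diagonal in spherical harmonics. This explains why it needs no pole conditions. It gives convergence without damping for systems generated by rotations. With a small hyperviscosity, it gives convergence to smooth solutions of all quasilinear symmetric hyperbolic systems, using time steps of order $1/N$.

We do not claim that the factors $N^2$ and $\log^3N$ are sharp. We have not determined whether analyticity is needed in Theorem 4.4, and our proofs do not cover the variant that retains the Nyquist modes.
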